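# Learning Times for Oscillations in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long it takes to learn the weights of the $n$-node recurrent neural network of Townley et al., a chain of leaky $\tanh$ neurons read out by one further neuron. For large $n$ and every teaching signal bounded by one, we show that their adaptation algorithm needs time at least $\exp(c\sqrt n)$ to halve the worst-case error. This covers every periodic signal which the network can generate by itself. If the signal may be supplied from outside, the bound is sharp: a suitable periodic signal achieves time $\exp(C\sqrt n)$. With linear neurons the same chain needs time exponential in $n$, so the nonlinearity speeds up learning. The exponent $\sqrt n$ marks a transition. For the triggering function $a\mapsto\tanh\lambda a$, the shortest learning time over all periodic inputs bounded by one is exponential in $n$ if $\lambda<1$ and polynomial in $n$ if $\lambda>1$.

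**Keywords:** Recurrent neural networks, Learning systems, Persistency of excitation, Convergence rates, Travelling waves.

## 1 Introduction

Ruiz et al. (1998) and Townley et al. (2000) study a recurrent neural network (RNN) which learns an oscillation by repetition. A signal travels down a chain of $n-1$ neurons, and a last neuron forms a weighted sum of their outputs. Townley et al. give an adaptation algorithm for the weights which converges globally and exponentially whenever the chain outputs are periodic and persistently exciting. They verify the excitation condition for $n=3$, and their simulations suggest that it holds generically for larger $n$.

Exponential convergence leaves open how many repetitions are needed. We ask: *if the teaching signal is as favourable as possible, how does the learning time grow with $n$?* Three lines of earlier work bear on this question.

The first is adaptive control. Morgan and Narendra (1977) characterise exponential stability of the error equations, Loría and Panteley (2002) bound the rate in terms of the level of excitation, and Weiß (1997) accelerates convergence in a closely related network. Here excitation is a hypothesis. We need to know how much of it the network can supply.

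The second concerns linear systems. Tsiamis and Pappas (2021) show that identifying a weakly coupled linear chain can require exponentially many samples. Ballarin et al. (2023) trace the apparent loss of memory in linear RNNs to ill-conditioned Krylov matrices. The linearization of our network is exponentially hard too, but this turns out to predict the wrong answer for the network itself.

The third concerns memory in noisy feedforward networks. Ganguli et al. (2008) obtain memory lifetimes of the order of the square root of the network size, and Toyoizumi (2012) shows that nonlinear neurons can do much better. These results concern the recall of a past input. Learning the weights requires that *every* linear combination of the neurons be excited.

We prove that the shortest learning time $T_n^*$, taken over all periodic inputs bounded by one, behaves as follows for large $n$.

| Triggering function | $T_n^*$ |
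|---|---|
| $\tanh\lambda a$, $\lambda<1$ | $\exp(\Theta(n))$ |
| $\tanh a$ | $\exp(\Theta(\sqrt n))$ |
| $\tanh\lambda a$, $\lambda>1$ | $n^{\Theta(1)}$ |

The middle row is the network of Townley et al. For it we also determine the best possible decay of the whole spectrum of the excitation matrix, up to polynomial factors and constants in the exponent. Unit gain is a familiar threshold for the dynamics of RNNs, see Sompolinsky et al. (1988), but to our knowledge these learning times are new.

The lower bounds hold for all signals bounded by one, including those generated under unity feedback. The upper bounds use signals supplied from outside. We do not claim that a self-generated oscillation attains them.

Section 2 defines the learning time. Section 3 proves the lower bound for $\lambda=1$. Sections 4 and 5 prove the matching upper bound, and Section 6 treats the other triggering functions.

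## 2 Structure of the network and the learning time

Let $N=n-1$ and $\sigma(a)=\tanh\lambda a$ with $\lambda>0$. We number the chain from its input, which reverses the order used by Townley et al. The network is

$$
\begin{aligned}
\dot x_1&=-x_1+u,\\
\dot x_k&=-x_k+\sigma(x_{k-1}),\qquad k=2,\dots,N,\\
\dot x_n&=-x_n+w^TB,\qquad B:=(\sigma(x_1),\dots,\sigma(x_N))^T .
\end{aligned}\tag{1}
$$

The *teacher* is a copy of (1) with state $z$ and fixed weights $w^*$. The *Learning RNN* is a copy which receives the same input $u$ and adapts its weights by the algorithm of Townley et al.,

$$\dot w=-(x_n-z_n)B. \tag{2}$$

Their *Teaching Network* is the case in which the input is produced by the feedback $u=\sigma(z_n)$.

We call $u$ *admissible* if it is a continuous function $\mathbb R\to[-1,1]$. The chain then has a unique solution which is bounded on $\mathbb R$, namely

$$y_0=u,\qquad x_k=Py_{k-1},\qquad y_k=\sigma(x_k),\qquad (Pf)(t):=\int_0^\infty \exp(-s)f(t-s)\,ds. \tag{3}$$

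We use (3) for all $k\ge1$. Every solution of the chain converges exponentially to this one, and every periodic solution of a Teaching Network has this form. With both chains on the solution (3), the errors $e=x_n-z_n$ and $\tilde w=w-w^*$ satisfy

$$\dot e=-e+B^T\tilde w,\qquad \dot{\tilde w}=-Be. \tag{4}$$

Put $\eta=(e,\tilde w)\in\mathbb R^n$ and let $\Phi$ be the transition matrix of (4). Since $\frac{d}{dt}\|\eta\|^2=-2e^2$, the Euclidean norm of the error never increases.

**Definition 2.1** The *learning time* of an admissible signal is

$$T_n(u):=\inf\{T\ge0:\ \|\Phi(t+T,t)\|\le 1/2\ \text{ for all } t\},$$

with $\inf\emptyset=\infty$. We write $T_n^*$ for its infimum over all periodic admissible signals.

In particular, any estimate $\|\Phi(t,s)\|\le M\exp(-\alpha(t-s))$ must have $\alpha^{-1}\log(2M)\ge T_n(u)$.

If $u$ has period $\tau$, its *excitation matrix* is $R=\tau^{-1}\int_0^\tau BB^Tdt$, with eigenvalues $r_1\ge\dots\ge r_N$. For a unit vector $v\in\mathbb R^N$ let

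$$\delta(v):=\sup\{|v^TB(t)|:\ u \text{ admissible},\ t\in\mathbb R\}.$$

By time invariance we may take $t=0$. Throughout, $c$ and $C$ denote positive constants which depend at most on $\lambda$ and may change from line to line.

The next lemma is of a standard kind. We prove it to keep track of the dimension.

**Lemma 2.2** *Let $u$ be admissible.*

*(i) $T_n(u)\ge n\log 2$, and $T_n(u)\ge 1/(2\delta(v)^2)$ for every unit vector $v$.*

*(ii) If $u$ has period $\tau\geq1$, then $1/(2r_N)\le T_n(u)\le C(N\tau)^C/r_N^2$.*

**Proof** Liouville's formula gives $\det\Phi(t+T,t)=\exp(-T)$, which proves the first bound. Next take $\eta(t)=(0,v)$. The squared distance from $\eta$ to $(0,v)$ has derivative $-2e^2+2e\,v^TB\le\frac12(v^TB)^2$. So $\|\eta(t+T)\|\le1/2$ forces

$$\int_t^{t+T}(v^TB)^2ds\ge 1/2.$$

This completes (i). Averaging over $t$ gives the lower bound in (ii).

For the upper bound, shift the starting time to $0$, let $\|\eta(0)\|=1$, and put $E=\int_0^{3\tau}e^2dt\le1/2$. Write $\Pi$ for any bound of the form $C(N\tau)^C$. We have $\|B\|\le\sqrt N$, $\|\dot B\|\le2\lambda\sqrt N$ and $|\dot e|\le1+\sqrt N$. Hence, on $[0,3\tau]$,

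$$\|\tilde w(t)-\tilde w(0)\|\le\Pi\sqrt E,\qquad e(0)^2\le E+2\int_0^{3\tau}|e\dot e|\,dt\le\Pi\sqrt E .$$

The function $f=B^T\tilde w(0)$ satisfies $f=\dot e+e-B^T(\tilde w-\tilde w(0))$. Let $\chi$ be the trapezoidal function which vanishes at $0$ and $3\tau$ and equals one on $[\tau,2\tau]$. Multiplying by $\chi f$ and integrating the term in $\dot e$ by parts gives

$$\tau r_N\|\tilde w(0)\|^2\le\int_0^{3\tau}\chi f^2dt\le\Pi\sqrt E .$$

As $r_N\le1$, these estimates yield $E\ge r_N^2/\Pi$. Finally $\|\eta(3\tau)\|^2=1-2E$, and we iterate. □

## 3 Existence of nearly invisible weight directions

In this section $\lambda=1$. We show that, however rough the input, the profile $k\mapsto y_k(t)$ behaves near depth $k$ like an analytic function with radius of convergence at least of order $\sqrt k$. We start with its amplitude.

**Lemma 3.1** *For every admissible signal and all $k\geq1$, $|x_k(t)|\le 2/\sqrt k$.*

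**Proof** For real $a\neq0$ we have $\sinh^{-2}a=\sum_{j\in\mathbb Z}(a+i\pi j)^{-2}\ge a^{-2}-\frac13$. Thus $\tanh^{-2}a\ge a^{-2}+\frac23$. Since $P$ does not increase the supremum norm, induction gives $\|y_k\|_\infty^2\le 3/(2k+3)$. Now use $\|x_k\|_\infty\le\|y_{k-1}\|_\infty$. □

Write $\nabla y_k=y_k-y_{k-1}$. The next proof adapts to a lattice the method of growing analytic norms, which Foias and Temam (1989) used for the Navier–Stokes equations.

**Proposition 3.2** *There are absolute constants $\kappa\in(0,1/5)$ and $k_0$ such that, for every admissible signal and all $t$,*

$$|\nabla^jy_k(t)|\le j!\,(\kappa\sqrt k)^{-j}\qquad\text{whenever } k\ge k_0,\quad 0\le j\le k/5. \tag{5}$$

**Proof** (i) On $\ell^\infty(\mathbb Z)$ let $(SX)_i=X_{i-1}$, so that $\nabla=I-S$. For $a\ge0$ define

$$\|X\|_a:=\sum_{j\ge0}\frac{a^j}{j!}\|\nabla^jX\|_\infty\le e^{2a}\|X\|_\infty .$$

The Leibniz rule $\nabla^j(XY)=\sum_i\binom ji(\nabla^iX)(S^i\nabla^{j-i}Y)$ shows that $\|XY\|_a\le\|X\|_a\|Y\|_a$. The Taylor coefficients of $\tan$ are the moduli of those of $\tanh$. Therefore, if $\|X\|_a\le1$,

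$$\|\tanh X\|_a\le\tan\|X\|_a,\qquad \|\tanh X-X\|_a\le\|X\|_a^3. \tag{6}$$

The operator $e^{-t\nabla}$ is convolution with the Poisson weights $\pi_i=e^{-t}t^i/i!$. Since $\pi_i-\pi_{i-1}=\pi_i(1-i/t)$, the Cauchy–Schwarz inequality gives $\|\nabla e^{-t\nabla}\|\le t^{-1/2}$. Hence $\|\nabla^je^{-t\nabla}\|\le(j/t)^{j/2}$. Expanding the powers of $a+\sqrt t$ gives

$$\|e^{-t\nabla}X\|_{a+\sqrt t}\le K\|X\|_a,\qquad K:=\sum_{j\ge0}\frac{j^{j/2}}{j!}<\infty. \tag{7}$$

Choose $\kappa$ so that $72K^3\kappa^2<1$ and $4e\kappa^2\le e^{-4}$.

(ii) Fix a large $k$. By time invariance it suffices to prove (5) at $t_1=\kappa^2k$. Let $i_0=\lceil k/2\rceil$, and let $X$ solve the doubly infinite chain

$$\dot X=-X+S\tanh X=-\nabla X+S(\tanh X-X),$$

with $X_i(0)=x_i(0)$ for $i\ge i_0$ and $X_i(0)=0$ otherwise. By Lemma 3.1, $\|X(0)\|_\infty\le\epsilon:=3/\sqrt k$.

The function $\varphi(t)=\|X(t)\|_{\sqrt t}$ is continuous. Variation of constants, (6), (7) and $\sqrt t\le\sqrt s+\sqrt{t-s}$ give

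$$\varphi(t)\le K\epsilon+K\int_0^t\varphi(s)^3ds$$

as long as $\varphi\le1$. If $\varphi\le2K\epsilon$ on $[0,t]$ with $t\le t_1$, the right hand side is at most $K\epsilon(1+72K^3\kappa^2)<2K\epsilon$. So $\varphi\le2K\epsilon$ on $[0,t_1]$. For large $k$ it follows from (6) that

$$\|\nabla^j\tanh X(t_1)\|_\infty\le\tfrac12\,j!\,(\kappa\sqrt k)^{-j}. \tag{8}$$

(iii) Put $D_i=|x_i-X_i|$. Then $D_{i_0}\le2$ and $D_i(t)\le\int_0^tD_{i-1}ds$ for $i>i_0$. For $l\ge k/4$ this gives

$$D_{i_0+l}(t_1)\le 2t_1^l/l!\le2(4e\kappa^2)^l\le2e^{-k}.$$

Thus, for $j\le k/5$, the quantities $\nabla^jy_k(t_1)$ and $(\nabla^j\tanh X(t_1))_k$ differ by at most $2^{j+1}e^{-k}$. This is at most the right hand side of (8), because $(2\kappa\sqrt k)^j/j!\le e^{2\kappa\sqrt k}\le e^k/4$. □

**Theorem 3.3** *Let $\lambda=1$ and let $n$ be large.*

*(i) There is a unit vector $v$ with $\delta(v)\le e^{-c\sqrt n}$. Consequently every admissible signal satisfies $T_n(u)\ge e^{c\sqrt n}$.*

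*(ii) Every periodic admissible signal satisfies $r_j\le16N\,e^{-cj/\sqrt N}$ for $j=1,\dots,N$.*

**Proof** (i) Let $j=\lfloor\kappa\sqrt N/2\rfloor$. By (5),

$$\Big|\sum_{i=0}^j(-1)^i\binom ji\,y_{N-i}(t)\Big|\le2^{-j}. \tag{9}$$

The coefficient vector has norm at least one. Normalise it and apply Lemma 2.2.

(ii) For $k\ge k_0$, consider the block of indices $k-i$ with $0\le i\le\kappa\sqrt k/2$. In Newton's formula

$$y_{k-i}=\sum_{l=0}^i(-1)^l\binom il\nabla^ly_k,$$

the $l$th term has modulus at most $2^{-l}$ by (5). So, for each integer $q\ge0$, the profile on the block is within $2^{1-q}$ of a polynomial in $i$ of degree less than $q$.

Cut $\{1,\dots,N\}$ into such blocks, working down from $N$ and using singletons below $k_0$. Each block lowers $\sqrt k$ by at least $\kappa/4$, so there are at most $C_0\sqrt N$ pieces, with $C_0$ absolute. Let $V_q$ be the orthogonal complement of the vectors which are polynomials of degree less than $q$ on each piece. Its codimension is at most $C_0q\sqrt N$, and its unit vectors satisfy $\delta(v)\le2^{1-q}\sqrt N$. Take $q=\lceil j/(C_0\sqrt N)\rceil-1$ and use the min–max principle. □

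In the presence of noise, the obstruction applies to every learning algorithm.

**Corollary 3.4** *Let $\lambda=1$, let $n$ be large and let $v$ be as in Theorem 3.3. Start the Teaching Network at rest and add white noise of amplitude $\varsigma>0$ to the equation for $z_n$. For every $w^*$, the laws of the full trajectory on $[0,T]$ under the weights $w^*$ and $w^*+v$ differ in total variation by at most $\sqrt T\,e^{-c\sqrt n}/(2\varsigma)$.*

**Proof** Each sample path of $\tanh z_n$, extended by zero to negative times, is admissible. So along each path the two drifts differ by at most $\delta(v)$. By Girsanov's theorem the relative entropy is at most $T\delta(v)^2/(2\varsigma^2)$. Pinsker's inequality gives the claim. □

**Remark 3.5** (i) The direction in (9) depends neither on the signal nor on $w^*$.

(ii) A gain $\gamma$ in (2) replaces $B$ by $\sqrt\gamma B$ in (4), once $e$ is rescaled by $\sqrt\gamma$. The lower bound becomes $\gamma^{-1}e^{c\sqrt n}$, so no constant gain of polynomial size removes it.

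## 4 Exciting the weights by higher harmonics

We now show that, for $\lambda=1$, no direction has $\delta(v)<e^{-C\sqrt N}$. The mechanism is as follows. To excite an alternating vector such as (9), neighbouring neurons must be out of phase. A fast input achieves this, but decays exponentially along the chain. An input of frequency about $N^{-1/2}$ survives, and it regenerates its harmonics at every neuron. Its harmonic of order about $\sqrt N$ has the required phase difference.

For a unit vector $v$ write

$$F(u):=v^TB(0),\qquad p_v(\omega):=\sum_{k=1}^Nv_k\omega^k .$$

To isolate one harmonic we use complex inputs in (3).

**Lemma 4.1** *Let $\lambda\le1$. Then $F$ is holomorphic on the ball of radius $1/(4\sqrt N)$ in the space of bounded continuous functions $(-\infty,0]\to\mathbb C$. Moreover,*

$$|F(u)|\le\delta(v)^{1/2}\qquad\text{if }\ \|u\|_\infty\le 1/(16\sqrt N).$$

**Proof** Let $r=1/(4\sqrt N)$ and $\|u\|_\infty\le r$. For complex $|a|\le1$ we have $|\tanh a|\le|a|(1+|a|^2)$. By induction, $\|y_k\|_\infty\le r(1+4r^2)^k\le2r$ for $k\le N$. Hence $F$ is a composition of holomorphic maps, and $|F|\le1$.

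If $\|u\|_\infty\le r/4$, the function $\zeta\mapsto F(\operatorname{Re}u+\zeta\operatorname{Im}u)$ is bounded by $1$ on $|\zeta|\le3$ and by $\delta(v)$ on $[-3,3]$. In the upper half-disc, this diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $\zeta=i$. The two-constants theorem (see Ransford (1995)) gives the claim. □

Next we construct travelling waves, in the manner of Poincaré's linearizing series. Let $\lambda>0$, $\operatorname{Re}s\ge0$ and $\mu=\lambda/(1+s)$. We seek odd formal series

$$H(\xi)=\xi+h_3\xi^3+\cdots,\qquad G(\xi)=\tanh H(\xi)=\sum_j g_j\xi^j,$$

such that $\lambda x_k(t)=H(\mu^k\xi e^{st})$ solves (3). Since $Pe^{jst}=e^{jst}/(1+js)$, the condition is

$$g_j=(1-d_j)h_j,\qquad d_j:=1-(1+js)\mu^j/\lambda. \tag{10}$$

Writing $[\,\cdot\,]_j$ for the coefficient of $\xi^j$, this reads

$$d_jh_j=[H-\tanh H]_j. \tag{11}$$

The right hand side involves only $h_1,\dots,h_{j-2}$. So (11) determines the coefficients up to an odd order $m$, provided that $d_3,d_5,\dots,d_m$ are non-zero. We also use (11) to define them when $\operatorname{Re}s<0$.

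For $\operatorname{Re}s\ge0$, apply the input $u_\xi(t)=\sum_{j\le m}g_j\xi^je^{jst}$. By induction on $k$, the function $y_k(t)$ agrees with $G(\mu^k\xi e^{st})$ up to order $m$ in $\xi$. Therefore

$$[F(u_\xi)]_m=g_m\,p_v(\mu^m). \tag{12}$$

The main difficulty is to rule out too much cancellation in $g_m$. For this we need upper and lower estimates with the same exponential rate.

**Lemma 4.2** *Let $\lambda=1$ and $a_j(s)=s^{j-1}h_j(s)$. There is $\rho\in[3,4]$ with the following properties.*

*(i) For all large $M$, some odd $m\in[M,2M]$ satisfies $\rho^ma_m(0)\ge1$.*

*(ii) For all large odd $m$, the functions $a_1,\dots,a_m$ are holomorphic on $|s|\le4/m$, and there*

$$\sum_{j\le m}|a_j(s)|\le2,\qquad \rho^m|a_m(s)|\le e^{C\sqrt m}.$$

**Proof** With $A=\sum a_j\xi^j$, equation (11) becomes

$$a_j=\frac{s^2}{d_j}\Big[\frac{sA-\tanh sA}{s^3}\Big]_j,\qquad j\geq3. \tag{13}$$

Since $d_j(0)=0$ and $d_j'(s)=j(j-1)s(1+s)^{-j-1}$, we have

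$$d_j=\binom j2s^2\phi_j(s),\qquad \phi_j(s)=2\int_0^1\theta(1+\theta s)^{-j-1}d\theta .$$

For $j\le m$ and $|s|\le4/m$ we have, uniformly, $\phi_j(s)=\phi(js)+O(|s|)$, where $\phi(\zeta)=2\int_0^1\theta e^{-\theta\zeta}d\theta$.

The function $\phi$ has no zero in $|\zeta|\le4$. Indeed, it is positive on the real axis, and its imaginary part is non-zero for $0<|\operatorname{Im}\zeta|\le\pi$. For $\pi<|\operatorname{Im}\zeta|\le4$, a zero would satisfy $e^\zeta=1+\zeta$, but the imaginary parts of the two sides have opposite signs.

So for large $m$ the $a_j$ are holomorphic on $|s|\le4/m$, and $|1/\phi_j|\le1+Cj/m$. Using $Cj/m\le\epsilon+C^2j^2/(\epsilon m^2)$, we find an absolute constant $C_1$ such that

$$\Big|\frac{s^2}{d_j}\Big|\le(1+\epsilon)\binom j2^{-1}+\frac{C_1}{\epsilon m^2}\qquad\text{for all }\epsilon>0. \tag{14}$$

(i) Put $b_j=a_j(0)$ and $Q=\sum b_j\xi^j$. By (13), $\binom j2b_j=[Q^3/3]_j$, that is,

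$$\xi^2Q''=\tfrac23Q^3. \tag{15}$$

The coefficient $[Q^3]_{2q+1}$ is a sum of $\binom{q+1}2$ products, and $b_{2q+1}$ is their mean multiplied by $(q+1)/(12q+6)$. Induction gives $12^{-q}\le b_{2q+1}\le9^{-q}$. Hence $Q$ has a radius of convergence $\rho\in[3,4]$.

As the coefficients are non-negative, $\rho$ is a singular point by Pringsheim's theorem. Therefore $Q(\xi)\to\infty$ as $\xi\uparrow\rho$, since otherwise (15) would continue $Q$ analytically through $\rho$. Multiplying (15) by $Q'/\xi^2$ and integrating gives $(Q')^2\sim Q^4/(3\rho^2)$, and so

$$Q(\rho\theta)\sim\sqrt3/(1-\theta)\qquad\text{as }\theta\uparrow1. \tag{16}$$

The Hardy–Littlewood theorem states that if $c_j\ge0$ and $\sum c_j\theta^j\sim1/(1-\theta)$, then $\sum_{j\le M}c_j\sim M$ (see Titchmarsh (1939), Chapter VII). Hence $\sum_{M<j\le2M}b_j\rho^j\sim\sqrt3M$, which proves (i).

(ii) Let $\epsilon=\Lambda/\sqrt m$, where the constant $\Lambda$ is chosen below and $m$ is so large that $\epsilon\le1/2$. Set

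$$\alpha=\frac1{1-\epsilon},\qquad\beta=(1+\epsilon)\alpha^{3/2},\qquad \xi_0=\frac{(1-\epsilon)\rho}\beta,\qquad Y(\xi)=\frac\alpha\beta\, Q(\beta\xi).$$

By (16), $Y\le C_2/\epsilon$ on $[0,\xi_0]$, with $C_2$ absolute. Let $\Psi(a)=|s|^{-3}\big(\tan(|s|a)-|s|a\big)$, read as $a^3/3$ if $s=0$. This series majorises the nonlinearity in (13). On $[0,\xi_0]$ we have $|s|Y\le4C_2\epsilon/\Lambda^2$ and $Y^2/(\epsilon m^2)\le C_2^2\epsilon/\Lambda^4$. So we can fix $\Lambda$ such that

$$\Psi(Y)\le(1+\epsilon)\frac{Y^3}3,\qquad \frac{C_1}{\epsilon m^2}\Psi(Y)\le\epsilon Y\qquad\text{on }[0,\xi_0]. \tag{17}$$

The operator $(Jf)(\xi)=2\int_0^\xi(\xi-\theta)f(\theta)\theta^{-2}d\theta$ preserves order and maps $\xi^j$ to $\xi^j/\binom j2$ for $j\ge2$. By (15) and the choice of $\beta$,

$$(1+\epsilon)^2J(Y^3/3)=(1-\epsilon)Y-\xi. \tag{18}$$

Put $A_j=\sum_{i\le j}|a_i(s)|\xi^i$. Clearly $A_1\le Y$. If $A_j\le Y$ on $[0,\xi_0]$ and $j+2\le m$, then (13), (14), (17) and (18) give

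$$A_{j+2}\le\xi+(1+\epsilon)J\Psi(A_j)+\frac{C_1}{\epsilon m^2}\Psi(A_j)\le(1-\epsilon)Y+\epsilon Y=Y .$$

Hence $A_m\le Y$. As $m\to\infty$ we have $Y(1)\to Q(1)\le9/8$, which gives the first estimate. Evaluating at $\xi_0$ gives $\rho^m|a_m|\le(C_2/\epsilon)(\alpha\beta)^m\le e^{C\sqrt m}$. □

For an integer $L\ge1$, let $E_L$ consist of the vectors which are constant on each of the first $\lfloor N/L\rfloor$ consecutive blocks of $L$ indices and vanish on the remaining indices. Thus $E_1=\mathbb R^N$.

**Theorem 4.3** *Let $\lambda=1$, let $N$ be large and let $1\le L\le\sqrt N$. Every unit vector $v\in E_L$ satisfies*

$$\delta(v)\ge N^{-C}e^{-C\sqrt N/L}.$$

**Proof** Take $M=\sqrt N/L+\log N$ and choose $m$ by Lemma 4.2(i). We must show that $\delta(v)\ge e^{-Cm}$. The function $\psi(\zeta)=\rho^ma_m(e^{\zeta/m}-1)$ is holomorphic on $|\zeta|\le3.9$, and there

$$|\psi(0)|\ge1,\qquad|\psi|\le e^D,\qquad D:=C_3\sqrt m, \tag{19}$$

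with $C_3$ absolute. Let $\nu=10/(mL^2)$, and let $\Gamma$ be the segment of points $\zeta=\nu+i\theta$ with $|\theta|\le\pi/L$. For large $N$ it lies in $|\zeta|\le3.2/L$.

(i) *The product of $\psi$ and $p_v$ is controlled by $\delta(v)$ on $\Gamma$.* For $\zeta\in\Gamma$ put $s=e^{\zeta/m}-1$, so that $\mu^m=e^{-\zeta}$. Since $\cos a\ge e^{-a^2}$ for $|a|\le1$, we have $\operatorname{Re}s\ge0$. Also

$$10N^{-2}\le\nu/m\le|s|\le4/(mL)\le4/\sqrt N .$$

By (10), $|g_j|\le5|h_j|$ for $j\le m$, and $|g_m|\ge|h_m|/2$. For $|\xi|\le|s|/640$, Lemma 4.2(ii) now gives $\|u_\xi\|_\infty\le|s|/64\le1/(16\sqrt N)$. Lemma 4.1 and Cauchy's estimate for the coefficient (12) yield

$$|\psi(\zeta)|\,|p_v(e^{-\zeta})|\le N^2(640\rho)^m\,\delta(v)^{1/2},\qquad\zeta\in\Gamma. \tag{20}$$

(ii) *The factor $p_v$ is large on a subsegment.* We can write

$$p_v(\omega)=(\omega+\dots+\omega^L)\,\tilde p(\omega^L),$$

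where the coefficient vector of $\tilde p$ has norm $L^{-1/2}$. Let $\omega=e^{-\zeta}$ with $\zeta\in\Gamma$. After a common rotation, all terms of the first factor have positive real part, and one has argument at most $\pi/4$ in modulus. So this factor has modulus at least $e^{-\nu L}/2$.

As $\zeta$ traverses $\Gamma$, the point $\omega^L$ traverses a full circle. By Parseval's identity, $|\tilde p(\omega^L)|$ has maximum at least $L^{-1/2}e^{-\nu(N-L)}$. By Bernstein's inequality, the derivative of $\tilde p(\omega^L)$ in $\theta$ is bounded by $N$ times this maximum. Since $\nu N\le10m$, there is a segment $\Gamma'\subset\Gamma$ of length $1/(2N)$ on which

$$|p_v(e^{-\zeta})|\ge e^{-10m}/(4\sqrt N). \tag{21}$$

(iii) *Some point of $\Gamma'$ has $|\psi|\ge e^{-Cm}$.* Suppose first that $D\le\frac14\log N$. Then $m=O(\log^2N)$, and $|\zeta|\le4m/\sqrt N$ on $\Gamma$. By (19) and Schwarz's lemma, $|\psi(\zeta)-\psi(0)|\le1/2$ on $\Gamma$ for large $N$.

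Now suppose that $\log N<4D$. By (19) and Jensen's formula, $\psi$ has $d\le CD$ zeros $\zeta_i$ in $|\zeta|<3.6$. Let $\mathcal B$ be their Blaschke product for this disc. The function $D-\log|\psi/\mathcal B|$ is harmonic and non-negative there, and is at most $D$ at the origin. Harnack's inequality gives

$$|\psi(\zeta)|\ge e^{-CD}|\mathcal B(\zeta)|\ge e^{-CD}\prod_{i=1}^d\frac{|\zeta-\zeta_i|}{7.2},\qquad|\zeta|\le3.2 .$$

By Chebyshev's theorem, a monic polynomial of degree $d$ reaches modulus $(l/4)^d$ on any segment of length $l$. So somewhere on $\Gamma'$ we have $|\psi|\ge N^{-CD}\ge e^{-4CD^2}$, as required.

Inserting this point and (21) into (20), and using $m\ge\log N$, completes the proof. □

## 5 Learning from a single periodic signal

In Theorem 4.3 the input may depend on $v$. One periodic signal can serve all directions at once. We select its pieces by the classical maximal determinant argument, as in the barycentric spanners of Awerbuch and Kleinberg (2008).

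**Lemma 5.1** *Let $\lambda>0$, and suppose that $\delta(v)\ge e^{-C_4N}$ for all unit vectors $v$. For large $N$ there is an admissible signal of period $\tau\in[1,CN^2]$ such that*

$$v^TRv\ge N^{-C}\delta(v)^3\qquad\text{for all unit vectors }v.$$

*Here $C$ may also depend on $C_4$.*

**Proof** The set of attainable vectors $B(0)$ is bounded and spans $\mathbb R^N$. Choose members $b^1,\dots,b^N$, produced by signals $u^1,\dots,u^N$, whose determinant has modulus at least half the supremum. By Cramer's rule, every attainable vector is a combination of the $b^i$ with coefficients in $[-2,2]$. Hence $\max_i|v^Tb^i|\ge\delta(v)/(2N)$.

The operator $P$ has norm at most $2$ with respect to $\sup_{t\le0}e^{t/2}|f(t)|$. So if two admissible signals agree on $[-l,0]$, their values of $y_k(0)$ differ by at most $2(2\lambda)^ke^{-l/2}$. With $l=CN$, their vectors $B(0)$ differ by at most $e^{-C_4N}/(4N)$.

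Concatenate the restrictions of the $u^i$ to $[-l,0]$, join them by linear pieces of length one, and repeat with period $N(l+1)$. For each unit vector $v$, the function $|v^TB(t)|$ then reaches $\delta(v)/(4N)$. Its Lipschitz constant is at most $2\lambda\sqrt N$. It is therefore at least $\delta(v)/(8N)$ on an interval of length $\delta(v)/(16\lambda N^{3/2})\le1$, and the claim follows. □

**Theorem 5.2** *Let $\lambda=1$. For all large $n$ there is an admissible signal of period at most $Cn^2$ for which*

$$r_j\ge N^{-C}e^{-Cj/\sqrt N}\quad(j=1,\dots,N)\qquad\text{and}\qquad T_n(u)\le e^{C\sqrt n}.$$

*Consequently*

$$e^{c\sqrt n}\le T_n^*\le e^{C\sqrt n}.$$

**Proof** Theorem 4.3 with $L=1$ verifies the hypothesis of Lemma 5.1. Take the signal which the lemma provides. Given $j$, let $L=\min\{\lfloor N/j\rfloor,\lfloor\sqrt N\rfloor\}$. Then $\dim E_L\ge j$ and $\sqrt N/L\le2j/\sqrt N+2$. Theorem 4.3 and the min–max principle give the bound on $r_j$. The case $j=N$ and Lemma 2.2(ii) give the bound on $T_n(u)$. The lower bound on $T_n^*$ is Theorem 3.3(i). □

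**Remark 5.3** Over a whole number of periods, of total length $T$, we have $\int_0^TBB^Tdt=TR$. The number of $j$ with $Tr_j\ge1$ therefore counts the weight directions which have received unit excitation. By Theorems 3.3 and 5.2, for $T\ge n^C$ its maximum over periodic admissible signals is of order

$$\min\{n,\ \sqrt n\,\log T\}.$$

One signal attains this order for all such $T$.

## 6 Further comments on the triggering function

We first show that Theorem 5.2 depends on the nonlinearity.

**Proposition 6.1** *If $\sigma(a)=a$ in (1), then every periodic admissible signal satisfies $T_n(u)\ge9^{N-1}/(2N)$.*

**Proof** Let $v$ be the coefficient vector of $p(\omega)=\omega(2\omega-1)^{N-1}$. The moduli of its entries sum to $3^{N-1}$, so $\|v\|^2\ge9^{N-1}/N$. The transfer function from $u$ to $v^TB$ is

$$p\Big(\frac1{1+s}\Big)=\frac1{1+s}\Big(\frac{1-s}{1+s}\Big)^{N-1},$$

which has modulus at most one on the imaginary axis. Hence $v^TRv\le1$ and $r_N\le N9^{1-N}$. The proof of the lower bound in Lemma 2.2(ii) applies unchanged. □

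Townley et al. introduce the gain $\lambda$ to construct an example in which excitation fails. Any fixed departure from $\lambda=1$ also changes the growth of the shortest learning time.

**Theorem 6.2** *Fix $\lambda\ne1$ and let $n$ be large.*

*(i) If $\lambda<1$, then $e^{cn}\le T_n^*\le e^{Cn}$.*

*(ii) If $\lambda>1$, then $n\log2\le T_n^*\le n^C$.*

*The lower bounds hold for every admissible signal.*

**Proof** (i) We have $|y_N|\le\lambda^N$, so Lemma 2.2(i) gives the lower bound.

Let $v$ be a unit vector. Apply Lemma 4.1 and (12) with $m=1$ and $s$ imaginary. This gives $|p_v|\le16\sqrt N\,\delta(v)^{1/2}$ on the circle $|\omega-\lambda/2|=\lambda/2$. The unit circle lies in the concentric disc of radius $1+\lambda/2$. Since $p_v$ has degree at most $N$,

$$1\le\max_{|\omega|=1}|p_v(\omega)|\le16\sqrt N\,(1+2/\lambda)^N\,\delta(v)^{1/2}.$$

Lemmas 5.1 and 2.2(ii) give the upper bound.

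(ii) The lower bound is in Lemma 2.2(i). By Lemmas 5.1 and 2.2(ii), it remains to prove that $\delta(v)\ge N^{-C}$ for all unit vectors $v$. Lemma 4.1 is no longer available, so we use real waves.

Define $\theta_0\in(0,\pi/2)$ by $\lambda\cos\theta_0=(\lambda+1)/2$, and fix an odd $m\ge\pi/\theta_0$. For $|\theta|\le\theta_0$ put $s=\lambda e^{i\theta}-1$. Then $\operatorname{Re}s\ge(\lambda-1)/2$, and $\mu=e^{-i\theta}$ has modulus one.

Let $H(\xi)=\sum_{1\le a+b\le m}h_{ab}\xi^a\bar\xi^b$ be defined by $h_{10}=h_{01}=1$ and the analogue of (11),

$$d_{ab}h_{ab}=[H-\tanh H]_{ab},\qquad d_{ab}:=1-(1+as+b\bar s)\mu^{a-b}/\lambda,\qquad a+b\ge2.$$

Each $d_{ab}$ is a trigonometric polynomial in $\theta$ which is non-zero at $\theta=0$. So the $h_{ab}$ are rational functions of $\mu$, and $H$ is real-valued. Let $G$ be the Taylor polynomial of $\tanh H$ of degree $m$ in $(\xi,\bar\xi)$. Its coefficient of $\xi^m$ is the $g_m$ of (10).

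The rational function $g_m$ is not identically zero. Indeed, put $s=\lambda/\mu-1$ in (11) and let $\mu\to0$. Then $d_j\to1$ for $j\ge3$, so $h_m$ tends to the coefficient $1/m$ of $\operatorname{artanh}\xi$. Now use (10).

By Parseval's identity and Bernstein's inequality, $|p_v(e^{-im\theta})|\ge1/2$ on a subinterval of $[-\theta_0,\theta_0]$ of length $1/(2mN)$. The zeros of the $d_{ab}$ and of $g_m$ form a finite set which does not depend on $N$. Choose $\theta$ in the subinterval at distance at least $c/N$ from this set. Then $|g_m|\ge N^{-C}$ and $|h_{ab}|\le N^C$. All derivatives of $\tanh$ are bounded on $\mathbb R$, so for some $K\le N^C$,

$$|\tanh H(\xi)-G(\xi)|\le K|\xi|^{m+1},\qquad|\xi|\le1. \tag{22}$$

Let $|\xi|=\epsilon\le1$ and $\xi_k(t)=\mu^k\xi e^{st}$. Apply the input $u(t)=\tanh H(\xi_0(t))$ for $t\le0$, held constant afterwards. It is admissible. By construction, $\lambda P\,G(\xi_{k-1})=H(\xi_k)$, and so

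$$|y_k-G(\xi_k)|\le\lambda P\,|y_{k-1}-G(\xi_{k-1})|+K|\xi_k|^{m+1}.$$

For $t\le0$ we have $|\xi_k(t)|^{m+1}\le\epsilon^{m+1}e^{(\lambda-1)t}$, and $\lambda P$ fixes the function $e^{(\lambda-1)t}$. Starting from (22), induction gives

$$|y_k(t)-G(\xi_k(t))|\le(k+1)K\epsilon^{m+1}e^{(\lambda-1)t}.$$

Set $t=0$, multiply the differences by $v_k$, sum over $k$, and take the $m$th Fourier coefficient in $\arg\xi$. Only the monomial $\xi^m$ of $G$ contributes. Hence

$$\epsilon^m|g_m|\,|p_v(\mu^m)|\le\delta(v)+2N^{3/2}K\epsilon^{m+1}.$$

Take $\epsilon=N^{-C'}$, with $C'$ so large that the last term is at most half the left hand side. Since $m$ depends only on $\lambda$, we obtain $\delta(v)\ge N^{-C}$. □

## 7 Conclusions

For the network and algorithm of Townley et al., the shortest learning time over periodic admissible inputs is $\exp(\Theta(\sqrt n))$. Smoothing along the chain hides an explicit direction of weight space from every such input. Harmonics generated inside the chain limit how well any direction can be hidden. Lowering the gain makes the shortest learning time exponential, and raising it makes it polynomial.

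Two questions remain open. We have not shown that any Teaching Network under unity feedback attains the upper bounds, so learning a self-generated oscillation may be slower still. We also do not know whether $n^{-1/2}\log T_n^*$ converges when $\lambda=1$.

## References

Awerbuch B., R. Kleinberg, (2008), 'Online linear optimization and adaptive routing', *J. Computer and System Sciences*, Vol. 74, pp. 97-114.

Ballarin G., L. Grigoryeva, J.-P. Ortega, (2023), 'Memory of recurrent networks: Do we compute it right?', arXiv:2305.01457.

Foias C., R. Temam, (1989), 'Gevrey class regularity for the solutions of the Navier-Stokes equations', *J. Functional Analysis*, Vol. 87, pp. 359-369.

Ganguli S., D. Huh, H. Sompolinsky, (2008), 'Memory traces in dynamical systems', *Proc. Natl. Acad. Sci. USA*, Vol. 105, pp. 18970-18975.

Loría A., E. Panteley, (2002), 'Uniform exponential stability of linear time-varying systems: revisited', *Systems & Control Letters*, Vol. 47, pp. 13-24.

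Morgan A.P., K.S. Narendra, (1977), 'On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$', *SIAM J. Control and Optimization*, Vol. 15, pp. 163-176.

Ransford T., (1995), *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge.

Ruiz A., D.H. Owens, S. Townley, (1998), 'Existence, learning, and replication of periodic motions in recurrent neural networks', *IEEE Transactions on Neural Networks*, Vol. 9, pp. 651-661.

Sompolinsky H., A. Crisanti, H.J. Sommers, (1988), 'Chaos in random neural networks', *Physical Review Letters*, Vol. 61, pp. 259-262.

Titchmarsh E.C., (1939), *The Theory of Functions*, 2nd edition, Oxford University Press, Oxford.

Townley S., A. Ilchmann, M.G. Weiß, W. Mcclements, A.C. Ruiz, D.H. Owens, D. Prätzel-Wolters, (2000), 'Existence and learning of oscillations in recurrent neural networks', *IEEE Transactions on Neural Networks*, Vol. 11, pp. 205-214 (preprint, September 1998).

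Toyoizumi T., (2012), 'Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons', *Neural Computation*, Vol. 24, pp. 2678-2699.

Tsiamis A., G.J. Pappas, (2021), 'Linear systems can be hard to learn', arXiv:2104.01120.

Weiß M.G., (1997), 'Learning oscillations using adaptive control', in: *Proc. ICANN 97*, LNCS 1327, Springer-Verlag, pp. 331-336.
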